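# The Roothaan algorithm on heavy atoms: a universal two-cycle and the size of the level shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a gap assumption, the Roothaan algorithm for the Hartree-Fock equations either converges or oscillates between two states. We ask which alternative prevails far down the periodic table. For neutral atoms and nearly neutral positive ions of large nuclear charge $Z$, in any sufficiently accurate basis, we prove that the algorithm started from the core Hamiltonian guess never converges. In the limit of heavy neutral atoms and accurate bases, the rescaled densities follow an orbit of a Thomas-Fermi iteration, uniformly in the iteration number. This orbit tends to a two-cycle in which a fixed fraction of the electrons leaves the bulk of the atom at every second step. For the same atoms, bases and guess, the level shift needed to restore convergence is of exact order $Z^{4/3}$. If the iterates keep an axial symmetry, shifts above a large multiple of $Z^{4/3}$ lead to a solution whose energy is wrong at leading order.

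## 1 Introduction

The Roothaan algorithm is the plain fixed point iteration for the Hartree-Fock (HF) equations. Cancès and Le Bris [5, 7] showed that it minimizes a symmetric function of two density matrices alternately in each argument. They deduced that, under a uniform gap assumption, it converges or oscillates between two states. Levitt [11] proved that the even and odd subsequences converge, and Ashida [2] extended this to infinite dimension.

These theorems do not say which alternative occurs for a given system. Oscillations have been exhibited in two-level models [10] and in a restricted HF example [7, Example 9]. Local criteria in terms of the unknown solution are given in [3, 6, 16]. For closed-shell ions with far fewer electrons than protons, a related fixed point map is a contraction [9]. The level-shifting algorithm [15] converges for large shifts, but the thresholds of [5, 7, 11] are only sufficient conditions, and they depend on the basis or on the initial guess.

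In [5], the Roothaan algorithm is run from the core Hamiltonian guess on the atoms of the periodic table. Both outcomes appear, and the outcome can change with the basis. For bromine, a level shift is then tuned by trial. This suggests two questions. *What does this table look like as $Z\to\infty$, and how must the level shift grow with $Z$?* We have not found them addressed in the literature.

Our first purpose is to show that the table eventually has only one kind of entry. For heavy, nearly neutral atoms in accurate bases, the iteration from the core guess is captured by a two-cycle whose rescaled limit is universal (Theorem 1 and Corollary 1). The same holds for a class of spherical guesses which come arbitrarily close to the Thomas-Fermi (TF) density. No gap assumption is made, and degeneracies may be resolved in any way.

Our second purpose is to find the order of the critical shift. For these atoms, bases and guesses, shifts up to $cZ^{4/3}$ do not stop the oscillation. On the other hand, the shift $25ZN^{1/3}$ forces convergence for every molecule with $N\le Z$ electrons, every initial guess, and every basis containing a state of nonpositive core energy (Theorem 2). Finally, for the atoms and bases of Corollary 1, axially symmetric iterations from the core guess with much larger shifts converge to a wrong state (Theorem 3).

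The passage to TF theory uses the methods of Lieb and Simon [13] and Lieb [12]. Order-reversing iterations are classical [1], and monotone schemes designed to converge for the TF equation appear in [14]. The new work lies in the existence, uniqueness and stability of the cycle, and in the estimates of the shift.

Section 2 fixes the setting and section 3 collects general estimates. Section 4 studies the TF iteration. Sections 5 and 6 treat the Roothaan and level-shifting algorithms.

## 2 A brief presentation of the setting

We use atomic units and the general HF model, with $N\le Z$ electrons. The core Hamiltonian is $h=-\frac12\Delta-Z/|x|$. In section 3 and Theorem 2 it may also be that of a molecule of total nuclear charge $Z$.

The basis spans a finite-dimensional space $X\subset H^1(\mathbb R^3;\mathbb C^2)$, and $\mathcal P\ne\emptyset$ is the set of orthogonal projectors of rank $N$ with range in $X$. We denote by $\mathcal D$ the set of all operators $0\le D\le1$ on $L^2(\mathbb R^3;\mathbb C^2)$ with $\operatorname{Tr}D\le N$ and finite kinetic energy $K(D)=\frac12\operatorname{Tr}(-\Delta D)$. The density of $D$ is $\rho_D$, and $\|D\|$ is its Hilbert-Schmidt norm. Set
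$$U_\rho=\rho*|x|^{-1},\qquad J(\rho,\sigma)=\int U_\rho\,\sigma,\qquad J(\rho)=J(\rho,\rho),$$
$$\operatorname{Ex}(D,D')=\iint\frac{\operatorname{tr}_{\mathbb C^2}D(x,y)D'(y,x)}{|x-y|}\,dx\,dy .$$
The operator $G(D)$ is defined by $\operatorname{Tr}(G(D)D')=J(\rho_D,\rho_{D'})-\operatorname{Ex}(D,D')$. For $D,D'\ge0$, both $G(D)$ and $\operatorname{Ex}(D,D')$ are nonnegative. Put
$$F(D)=h+G(D),\qquad E^{HF}(D)=\operatorname{Tr}(hD)+\tfrac12\operatorname{Tr}(G(D)D),\qquad E_X=\min_{\mathcal P}E^{HF}.$$
An *SCF sequence with shift* $b\ge0$ is any sequence in $\mathcal P$ such that
$$D_{k+1}\ \text{ minimizes }\ \operatorname{Tr}\big((F(D_k)-bD_k)D\big)\ \text{ over }D\in\mathcal P. \tag{1}$$
The Roothaan algorithm is the case $b=0$.

For an atom, the rescaled density $\sigma_D(x)=Z^{-2}\rho_D(Z^{-1/3}x)$ belongs to
$$\mathcal M=\Big\{\rho\in L^1\cap L^{5/3}(\mathbb R^3),\quad \rho\ge0,\quad \int\rho\le1\Big\}.$$
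We compare densities through their potentials, by $d(\rho,\sigma)=\|U_\rho-U_\sigma\|_\infty$. Splitting the Coulomb kernel at a suitable radius gives
$$d(\rho,\sigma)\le C\|\rho-\sigma\|_{5/3}^{5/6}\qquad(\rho,\sigma\in\mathcal M). \tag{2}$$
For $\tau\in\mathcal M$, define the screened potential and Hamiltonian
$$\phi_\tau=|x|^{-1}-U_\tau,\qquad H_\tau=-\tfrac12\Delta-Z^{4/3}\phi_\tau(Z^{1/3}x).$$
Thus $H_0=h$ and $H_{\sigma_D}=h+U_{\rho_D}$. A *guess associated with $\tau$* is a minimizer of $\operatorname{Tr}(H_\tau D)$ over $\mathcal P$. The *core guess* is the case $\tau=0$.

We measure the quality of the basis by its relative error on sums of orbital energies:
$$\eta=Z^{-7/3}\sup_{\tau\in\mathcal M}\Big(\min_{D\in\mathcal P}\operatorname{Tr}(H_\tau D)-\Sigma(\tau)\Big),\qquad \Sigma(\tau)=\inf_{D\in\mathcal D}\operatorname{Tr}(H_\tau D).$$
This error can only decrease when the basis is enlarged, and it can be made arbitrarily small.

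**Lemma 1.** *For fixed $Z$ and $N$, $\eta\to0$ along any increasing sequence of spaces $X_n$ whose union is dense in $H^1$.*

*Proof.* The number $\Sigma(\tau)$ is the sum of the first $N$ min-max values $\epsilon_i\le0$ of $H_\tau$. Hardy's inequality gives $\|(H_\tau+\frac12\Delta)\varphi\|_2\le4Z\|\nabla\varphi\|_2$ for all $\tau$.

Fix $\varepsilon>0$. The normalized eigenfunctions of all the $H_\tau$ with eigenvalue at most $-\varepsilon$ are bounded in $H^2$. They are uniformly small at infinity in $L^2$, by the IMS localization formula and the bound $H_\tau\ge h$. They thus form a precompact subset of $H^1$. So for $n$ large, independently of $\tau$, the $i$-th Ritz value is at most $\epsilon_i+\varepsilon$ whenever $\epsilon_i\le-\varepsilon$ and $i\le N$.

For large $n$, the space $X_n$ also contains an $N$-dimensional subspace on which $\|\nabla\varphi\|_2/\|\varphi\|_2$ is as small as we please. The first $N$ Ritz values are then at most $\varepsilon$, which takes care of the remaining indices. ◇

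## 3 General estimates on SCF sequences

Set $\nu=(3N/2)^{1/3}$ and $e=\nu Z^2$. We use the Sobolev inequality $\|\nabla u\|_2^2\ge S\|u\|_6^2$, with $S=3(\pi/2)^{4/3}$. We also use the Lieb-Thirring inequality with the constant of [8], which for two spin states gives
$$K(D)\ge2.2\int\rho_D^{5/3}\qquad(D\in\mathcal D).$$

**Lemma 2.**

1. *For $D\in\mathcal D$, we have $\|U_{\rho_D}\|_\infty\le2(\nu K(D))^{1/2}$. Consequently*
$$\operatorname{Tr}(hD)\ge\big(K(D)^{1/2}-e^{1/2}\big)^2-e. \tag{3}$$
2. *For $D,D'\in\mathcal P$, we have $\operatorname{Ex}(D,D')\le(8NK(D))^{1/2}$.*
3. *For $D,D'\in\mathcal P$ and $\delta=D-D'$,*
$$\operatorname{Tr}(G(\delta)\delta)\le J(\rho_\delta)\le1.6\,N^{1/6}\big(K(D)^{1/2}+K(D')^{1/2}\big)\|\delta\|^2. \tag{4}$$

We postpone the proof to the end of the section. The first consequence is that an SCF sequence forgets the kinetic energy of its initial guess.

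**Lemma 3.** *Assume $\min_{\mathcal P}\operatorname{Tr}(hD)\le0$. Then every SCF sequence satisfies*
$$K(D_k)^{1/2}\le e^{1/2}+(5e+bN)^{1/2}$$
*for $k\ge1$, and also for $k=0$ if $\operatorname{Tr}(hD_0)\le0$.*

*Proof.* Let $D_*\in\mathcal P$ satisfy $\operatorname{Tr}(hD_*)\le0$. By (3), $K(D_*)\le4e$, which settles the claim for $k=0$. It follows that $\|U_{\rho_{D_*}}\|_\infty\le4\nu Z$, so $\operatorname{Tr}(G(D_k)D_*)\le4\nu ZN\le4e$. Testing (1) with $D_*$ gives
$$\operatorname{Tr}(hD_{k+1})\le\operatorname{Tr}(F(D_k)D_{k+1})\le\operatorname{Tr}(F(D_k)D_*)+bN\le4e+bN.$$
We conclude by (3). ◇

*Proof of Lemma 2.* Each filled shell of $-\frac12\Delta-z/|x-a|$ contributes $-z^2$ to the energy, and $N$ electrons fill at most $\nu$ shells, counted fractionally. Hence $K(D)-zU_{\rho_D}(a)\ge-z^2\nu$ for all $z>0$. Optimizing in $z$ proves the first statement. The second follows from the Cauchy-Schwarz and Hardy inequalities.

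For the third, note that $\operatorname{Ex}(\delta,\delta)\ge0$. Let $u=U_{\rho_\delta}$, so that $J(\rho_\delta)=\operatorname{Tr}(u\delta)=\|\nabla u\|_2^2/4\pi$. In the decomposition $\delta=D(1-D')-(1-D)D'$, both terms have norm $\|\delta\|/\sqrt2$. Therefore
$$J(\rho_\delta)\le\frac{\|\delta\|}{\sqrt2}\big(\|uD\|+\|uD'\|\big),\qquad \|uD\|^2=\int\rho_Du^2\le\|\rho_D\|_{3/2}\,\frac{4\pi}{S}J(\rho_\delta).$$
Squaring the first inequality gives
$$J(\rho_\delta)\le\frac{4\pi}S\big(\|\rho_D\|_{3/2}+\|\rho_{D'}\|_{3/2}\big)\|\delta\|^2 .$$
Finally, $\|\rho_D\|_{3/2}\le N^{1/6}(K(D)/2.2)^{1/2}$ and $4\pi/(S\sqrt{2.2})<1.6$. ◇

## 4 The Thomas-Fermi iteration and its two-cycle

Let $c_0=\frac3{10}(3\pi^2)^{2/3}$ and $f(t)=(2t_+)^{3/2}/(3\pi^2)$. For $\tau\in\mathcal M$, the strictly convex functional
$$\mathcal L_\tau(\sigma)=c_0\int\sigma^{5/3}-\int\phi_\tau\sigma$$
has a unique minimizer over $\mathcal M$, namely
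$$T\tau=f(\phi_\tau-\mu(\tau)).$$
Here $\mu(\tau)$ is the least $\mu\ge0$ such that $\int f(\phi_\tau-\mu)\le1$. If $\mu(\tau)>0$, then $T\tau$ has mass one and compact support.

We recall the following facts from [13] and [12, section II]. The density $\rho_{TF}$ of the neutral TF atom is radial and has mass one. Its potential $\phi_{TF}=\phi_{\rho_{TF}}$ is positive, and $\rho_{TF}=f(\phi_{TF})$. Sommerfeld's law $r^4\phi_{TF}\to81\pi^2/8$ holds as $r=|x|\to\infty$. In particular, $T\rho_{TF}=\rho_{TF}$, and $W_*=f'(\phi_{TF})$ satisfies
$$4\pi r^2W_*(r)\longrightarrow18. \tag{5}$$

For radial $\rho\in\mathcal M$, put $Q_\rho(r)=\int_{|x|<r}\rho$, so that $U_\rho(r)=\int_r^\infty Q_\rho(t)t^{-2}dt$. Write $\rho\preceq\sigma$ if $Q_\rho\le Q_\sigma$. Then $U_\sigma-U_\rho$ is nonnegative and nonincreasing. Let $\mathcal M^+$ (resp. $\mathcal M^-$) be the set of radial $\rho\ne\rho_{TF}$ in $\mathcal M$ with $\rho\succeq\rho_{TF}$ (resp. $\rho\preceq\rho_{TF}$). For instance, $\theta\rho_{TF}\in\mathcal M^-$ for $0\le\theta<1$.

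**Proposition 1.**

1. *There is exactly one pair $(\rho^+,\rho^-)\in\mathcal M^+\times\mathcal M^-$ with $T\rho^\pm=\rho^\mp$. Both densities have the same closed ball $\overline B_R$ as support. Their masses are $\int\rho^+=1$ and $\int\rho^-=1-q$, with $0<q<1$.*
2. *If $\tau\in\mathcal M^\pm$, then $T^{2k}\tau\to\rho^\pm$ and $T^{2k+1}\tau\to\rho^\mp$ in $L^{5/3}$.*
3. *There are $\varepsilon_0,C>0$ and $\vartheta<1$ such that $d(T^{2k}\rho,\rho^-)\le C\vartheta^k$ for every $\rho\in\mathcal M$, radial or not, with $d(\rho,\rho^-)\le\varepsilon_0$.*

The proof rests on four lemmas. The symbol $\rightharpoonup$ denotes weak convergence in $L^{5/3}$.

**Lemma 4.**

1. *Let $\tau_j\rightharpoonup\tau$ in $\mathcal M$. Then $U_{\tau_j}\to U_\tau$ boundedly and locally uniformly. If $\sigma_j\in\mathcal M$ and $\limsup\mathcal L_{\tau_j}(\sigma_j)\le\mathcal L_\tau(T\tau)$, then $\sigma_j\to T\tau$ in $L^{5/3}$. In particular, $T\tau_j\to T\tau$ in $L^{5/3}$.*
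2. *$T$ reverses the order $\preceq$ and maps $\mathcal M^\pm$ into $\mathcal M^\mp$. On $\mathcal M^+$ we have $\mu(\tau)=0$ and $\int T\tau<1$. On $\mathcal M^-$ we have $\mu(\tau)>0$.*

*Proof.* The Coulomb kernel is the sum of an $L^{5/2}$ function and an arbitrarily small bounded function. This gives pointwise convergence and equicontinuity of the potentials.

By (2), $(\sigma_j)$ is bounded in $L^{5/3}$. Along a subsequence $\sigma_j\rightharpoonup\sigma$, we have $\int\sigma_j/|x|\to\int\sigma/|x|$. By positivity and local uniform convergence, $\liminf\int U_{\tau_j}\sigma_j\ge\int U_\tau\sigma$. Hence $\mathcal L_\tau(\sigma)\le\mathcal L_\tau(T\tau)$, so $\sigma=T\tau$. The same inequalities force $\|\sigma_j\|_{5/3}\to\|\sigma\|_{5/3}$, so the convergence is strong. The choice $\sigma_j=T\tau_j$ is allowed because $\mathcal L_{\tau_j}(T\tau)\to\mathcal L_\tau(T\tau)$.

Now let $\rho\preceq\sigma$, so that $\phi_\rho-\phi_\sigma$ is nonnegative and nonincreasing. If $\mu(\rho)=0$, then $T\rho\ge T\sigma$ pointwise. Otherwise $\int T\rho=1\ge\int T\sigma$, and $T\rho-T\sigma$ is nonnegative inside some radius $r_0\in[0,\infty]$ and nonpositive outside. In both cases $T\rho\succeq T\sigma$.

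For $\tau\in\mathcal M^+$ we have $\phi_\tau\le\phi_{TF}$, and the two are not identical. Thus $\int f(\phi_\tau)<1$. In the same way, $\int f(\phi_\tau)>1$ on $\mathcal M^-$. So $T\tau$ has mass less than one in the first case and compact support in the second. In neither case is it $\rho_{TF}$. ◇

Suppose that $(\rho^+,\rho^-)\in\mathcal M^+\times\mathcal M^-$ is a two-cycle. We describe its structure. By Lemma 4,
$$\rho^+=f(u),\quad u=\phi_{\rho^-}-\mu_*,\qquad\qquad \rho^-=f(v),\quad v=\phi_{\rho^+},$$
with $\mu_*>0$, $\int\rho^+=1$ and $q=1-\int\rho^-\in(0,1)$.

The function $u$ decreases strictly from $+\infty$ to $-\mu_*$, and so has a single zero $R$. By Newton's theorem, $v$ is positive and decreasing on $(0,R)$ and vanishes on $[R,\infty)$. Hence $u=q/r-\mu_*$ for $r\ge R$, and $\mu_*=q/R$.

The difference $w=u-v=U_{\rho^+}-U_{\rho^-}-\mu_*$ is bounded and nonincreasing, with $w(R)=0$ and $w'(R)<0$. Therefore $w>0$ in $B_R$. Moreover
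$$-\Delta w=4\pi Ww,\qquad W=\int_0^1f'\big((1-t)v+tu\big)\,dt. \tag{6}$$
The weight $W$ is continuous and nonincreasing on $(0,\infty)$. It is $C^1$ on $(0,R)$, zero on $[R,\infty)$, and $O(r^{-1/2})$ at the origin.

**Lemma 5.** *There is at most one such two-cycle.*

*Proof.* Put $\tilde u(r)=R^4u(Rr)$, $\tilde v(r)=R^4v(Rr)$ and $p=qR^3$. Poisson's equations become, for $0<r\le1$,
$$\tilde u(r)=p\Big(\frac1r-1\Big)+4\pi\int_r^1\Big(\frac1r-\frac1t\Big)f(\tilde v)\,t^2dt,\qquad \tilde v(r)=4\pi\int_r^1\Big(\frac1r-\frac1t\Big)f(\tilde u)\,t^2dt. \tag{7}$$
Since $f$ is nondecreasing and locally Lipschitz, the solution of this Volterra system is determined by $p$. Both components increase strictly with $p$ on $(0,1)$.

Suppose that two cycles have parameters $p_1<p_2$. Their rescaled weights then satisfy $\tilde W_1<\tilde W_2$ in $B_1$. Each $\tilde w_i=\tilde u_i-\tilde v_i$ is a positive solution in $H_0^1(B_1)$ of $-\Delta\tilde w_i=4\pi\tilde W_i\tilde w_i$. Green's formula gives $\int(\tilde W_2-\tilde W_1)\tilde w_1\tilde w_2=0$, which is impossible.

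Hence $p$ is unique. So is $R^3=\lim_{r\to0}r\tilde u(r)$, and therefore so is the cycle. ◇

The next lemma contains the reason for the oscillation: the number $18$ in (5) exceeds the Hardy constant $1/4$.

**Lemma 6.** *If $\rho_0\in\mathcal M^+$, then $\rho_k=T^k\rho_0$ does not converge to $\rho_{TF}$ in $L^{5/3}$.*

*Proof.* By (5) and the optimality of Hardy's constant, there is a radius $a$ such that the principal Dirichlet eigenfunction $\psi$ of
$$-\kappa\Delta\psi=4\pi W_*\psi\quad\text{in }B_a$$
has $\kappa>1$. The function $\psi$ is positive, bounded, radial and decreasing.

Assume that $\rho_k\to\rho_{TF}$. The functions $g_k=(-1)^k(U_{\rho_k}-U_{\rho_{TF}})$ are nonnegative, nonincreasing and not identically zero. They tend to zero uniformly. The numbers $\mu_k=\mu(\rho_k)$ vanish for even $k$, and satisfy $0<\mu_k\le\sup g_k$ for odd $k$. For both parities,
$$(-1)^{k+1}(\rho_{k+1}-\rho_{TF})=W_k(g_k-\mu_k),\qquad W_k=\int_0^1f'\big(\phi_{TF}-t(-1)^k(g_k-\mu_k)\big)\,dt .$$
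Moreover, $W_k/W_*\to1$ uniformly on every ball.

Set $\hat g_k=g_k-g_k(a)$, $\theta_k=\mu_k-g_k(a)$ and $m_k=\int_{B_a}W_*\psi\hat g_k$. Green's formula gives
$$m_{k+1}=\kappa\int_{B_a}\psi W_k(g_k-\mu_k)=\kappa\int_{B_a}\psi W_k(\hat g_k-\theta_k). \tag{8}$$
For even $k$, this shows that $m_{k+1}>0$. Also $\theta_k\le0$ in that case.

Let $k$ be odd and $\theta_k>0$. Both $\rho_{k+1}$ and $\rho_{TF}$ have mass one, so $\int_{\mathbb R^3}W_k(\hat g_k-\theta_k)=0$. As $\hat g_k\le0$ outside $B_a$, we obtain, for every fixed $a'\ge a$ and large $k$,
$$\theta_k\int_{B_{a'}}W_k\le\int_{B_a}W_k\hat g_k\le2\int_{B_a}W_*\hat g_k\le Cm_k .$$
The last step is Chebyshev's integral inequality for the two nonincreasing functions $\psi$ and $\hat g_k$. The constant $C$ does not depend on $a'$. Since $\int_{\mathbb R^3}W_*=\infty$ by (5), it follows that $\theta_k\le o(1)\,m_k$.

Now (8) yields $m_{k+1}\ge(\kappa-o(1))m_k$ for all large $k$. This is incompatible with $m_k\to0$ and the positivity of $m_k$ for odd $k$. ◇

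We turn to the linearization at the cycle. Equip $\dot H^1(\mathbb R^3)$ with the scalar product $(y,y')=\frac1{4\pi}\int\nabla \bar y\cdot\nabla y'$, so that $(y,U_\sigma)=\int\bar y\sigma$. Let $\langle\xi\rangle$ be the average of $\xi$ with weight $f'(u)$, and set
$$A_+\xi=U_{f'(u)(\xi-\langle\xi\rangle)},\qquad A_-\xi=U_{f'(v)\xi}.$$
These operators depend only on the values of $\xi$ in $B_R$. They are self-adjoint and nonnegative on $\dot H^1$. They are compact on $C(B)$ for any closed ball $B\supset B_R$.

**Lemma 7.** *The spectral radius of $A_-A_+$ on $C(B)$ is less than one.*

*Proof.* Let $\mathcal Y$ consist of the real $y\in\dot H^1$ whose spherical means vanish for $r\ge R$. We claim that
$$\int Wy^2\le(y,y)\qquad(y\in\mathcal Y). \tag{9}$$
Both sides split into the contributions of the spherical mean and of the remainder. The spherical mean lies in $H_0^1(B_R)$, where (9) holds because $w$ is a positive solution of (6).

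For the remainder, we differentiate the radial equation, as in the study of nonlinear ground states [17]. The function $z=-w'=(Q_{\rho^+}-Q_{\rho^-})/r^2$ is positive on $(0,\infty)$, since $\rho^+>\rho^-$ in $B_R$. It satisfies
$$-z''-\frac2rz'+\frac2{r^2}z-4\pi Wz=-4\pi W'w\ge0$$
in the sense of distributions. A positive supersolution makes the corresponding quadratic form nonnegative. For $y$ with zero spherical means we have $\int|\nabla y|^2\ge\int\big((\partial_ry)^2+2y^2/r^2\big)$, and (9) follows.

An eigenfunction $g'$ of $A_-A_+$ with nonzero eigenvalue extends to an element of $\dot H^1$. Pairing the eigenvalue equation with $A_+g'$ shows that the eigenvalue is positive. Write it as $\kappa^2$ with $\kappa>0$, and take $g'$ real. With $g=A_+g'/\kappa\ne0$, we have
$$A_+g'=\kappa g,\qquad A_-g=\kappa g'.$$
The source of $g$ is supported in $\overline B_R$ and has total charge zero, so $g\in\mathcal Y$.

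Let $s$ be the spherical mean of $g'$, and let $\tilde g=g'-s(\max(r,R))$. Then $\tilde g\in\mathcal Y$, while $g'-\tilde g$ is constant on $B_R$ and orthogonal to $\mathcal Y$. Hence
$$(g,A_+\tilde g)=\kappa(g,g),\qquad(\tilde g,A_-g)=\kappa(\tilde g,\tilde g).$$
We now use an arithmetic-geometric mean argument, in the spirit of [4]. For $y=g+\tilde g$, the positivity of $A_\pm$ gives $(y,A_\pm y)\ge4(g,A_\pm\tilde g)$. Therefore
$$2\kappa(y,y)\le4\kappa\big[(g,g)+(\tilde g,\tilde g)\big]\le(y,A_+y)+(y,A_-y)\le\int\big(f'(u)+f'(v)\big)y^2 .$$
In particular, $y$ does not vanish identically in $B_R$. There $u>v>0$, and $f'$ is strictly concave on $[0,\infty)$, so $f'(u)+f'(v)<2W$. By (9), the last integral is less than $2(y,y)$. Thus $\kappa<1$. ◇

*Proof of Proposition 1.* We first prove statements 1 and 2. By Lemma 4, it suffices to consider $\rho_k=T^k\rho_0$ with $\rho_0\in\mathcal M^+$. This orbit is bounded in $L^{5/3}$, and hence precompact by Lemma 4.

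As in [5, 7], introduce the symmetric functional $\mathcal E(\rho,\sigma)=\mathcal L_0(\rho)+\mathcal L_\rho(\sigma)$. The sequence $\mathcal E(\rho_k,\rho_{k+1})$ is nonincreasing and bounded. So every limit point $\rho$ of $(\rho_{2k})$ satisfies $\mathcal E(\rho,T\rho)=\mathcal E(T\rho,T^2\rho)$. By uniqueness of the minimizer of $\mathcal L_{T\rho}$, this means $T^2\rho=\rho$. In particular, $\rho_{2k+2}-\rho_{2k}\to0$.

Each limit point lies in $\mathcal M^+\cup\{\rho_{TF}\}$, so by Lemma 5 there are at most two of them. Hence $(\rho_{2k})$ converges. By Lemma 6, its limit is not $\rho_{TF}$. This proves that the cycle exists and attracts the orbit.

For statement 3, let $B$ be the closed ball of radius $2/\mu_*>R$. Put $\xi=U_\rho-U_{\rho^-}$, and suppose that $\varepsilon=\max_B|\xi|$ is small.

Outside $B$ we have $\phi_\rho\le\mu_*/2$. Comparing masses therefore gives $|\mu(\rho)-\mu_*|\le\varepsilon$, and $T\rho$ has mass one and support in $B$. We use the inequality
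$$|f(t+s)-f(t)-f'(t)s|\le C|s|^{3/2}\qquad(s,t\in\mathbb R).$$
The mass constraint gives $\mu(\rho)-\mu_*=-\langle\xi\rangle+O(\varepsilon^{3/2})$. Hence $\zeta=U_{T\rho}-U_{\rho^+}$ satisfies
$$\zeta=-A_+\xi+O(\varepsilon^{3/2}),\qquad|\zeta(x)|\le C\varepsilon(1+|x|)^{-2}.$$
The second bound holds because $T\rho-\rho^+$ has total charge zero.

Next, $T^2\rho=f(v-\zeta-\mu')$ with $\mu'=\mu(T\rho)$. Since $v=0$ outside $B_R$, the decay of $\zeta$ gives
$$\int f(v-\zeta-\varepsilon^2)\le1-q+C\varepsilon+C\varepsilon^{3/2}|\log\varepsilon|<1 .$$
So $0\le\mu'\le\varepsilon^2$. In $B_R$, it follows that $T^2\rho-\rho^-=-f'(v)\zeta+O(\varepsilon^{3/2}r^{-1/2})$. Outside $B_R$, we have $0\le T^2\rho\le C\varepsilon^{3/2}r^{-3}$. Taking potentials gives
$$U_{T^2\rho}-U_{\rho^-}=A_-A_+\xi+O(\varepsilon^{3/2})\qquad\text{uniformly on }\mathbb R^3. \tag{10}$$
By Lemma 7, $A_-A_+$ is a strict contraction for an equivalent norm on $C(B)$. Iterating (10) gives geometric decay on $B$, and then, by (10) again, on $\mathbb R^3$. ◇

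**Remark.** The fraction $q$ equals $p/\lim_{r\to0}r\tilde u$, where $p$ is the value for which the solution of (7) satisfies $\tilde u>\tilde v$ on $(0,1)$ and $\lim r\tilde u=\lim r\tilde v<\infty$. A rough quadrature suggests $q\approx0.7$. This value is neither proved nor used here.

## 5 The Roothaan algorithm: why it fails for heavy atoms

By the *heavy atom limit* we mean any sequence of atoms and bases with
$$Z\to\infty,\qquad N\le Z,\qquad N/Z\to1,\qquad\eta\to0.$$

**Theorem 1.** *Fix $\tau\in\mathcal M^+\cup\mathcal M^-$, for instance $\tau=0$. In the heavy atom limit, let $(D_k)$ be any SCF sequence with shift $0\le b=o(Z^{4/3})$ which starts from a guess associated with $\tau$. Then*
$$\sup_{k\ge0}\ d\big(\sigma_{D_k},T^{k+1}\tau\big)\longrightarrow0 .$$

Consider the core guess, fix $R'\ge R$, and let $Z$ and $k$ tend to infinity in any manner. The ball of radius $R'Z^{-1/3}$ then contains $(1+o(1))Z$ electrons at even steps and $(1-q+o(1))Z$ electrons at odd steps. The guesses associated with $\theta\rho_{TF}$, $\theta<1$, lead to the same cycle, although their limiting densities tend to $\rho_{TF}$ as $\theta\to1$.

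**Corollary 1.** *For each $\tau\in\mathcal M^+\cup\mathcal M^-$ there is $c>0$ with the following property. Suppose that*
$$Z\ge1/c,\qquad(1-c)Z\le N\le Z,\qquad\eta\le c. \tag{11}$$
*Then every SCF sequence with shift $0\le b\le cZ^{4/3}$ which starts from a guess associated with $\tau$ satisfies, for all $k\ge0$,*
$$\|D_{k+1}-D_k\|^2\ge cZ,\qquad E^{HF}(D_k)\ge E_X+cZ^{7/3}.$$

For $b=0$, whenever the dichotomy of [5, 7] applies to such a sequence, it is therefore the oscillating alternative that occurs.

We need two lemmas, which are versions of standard semiclassical arguments.

**Lemma 8.** *In the heavy atom limit, let $\tau_Z\rightharpoonup\tau$ in $\mathcal M$. Let $D\in\mathcal D$, depending on $Z$, satisfy $\operatorname{Tr}(H_{\tau_Z}D)\le\Sigma(\tau_Z)+o(Z^{7/3})$. Then $K(D)=O(Z^{7/3})$, $d(\sigma_D,T\tau)\to0$ and $\sigma_D\rightharpoonup T\tau$.*

*Proof.* Fix a smooth radial function $j\ge0$, supported in $B_1$, with $\int j^2=1$. Let $\bar\sigma$ be the convolution of $\sigma$ with $Z^{1/2}j(Z^{1/6}x)^2$. In rescaled form, the coherent state bounds of [12, section V] read as follows.

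- For $D\in\mathcal D$, we have $c_0\int\bar\sigma_D^{5/3}\le Z^{-7/3}K(D)+CZ^{-1/3}$.
- For $\sigma\in\mathcal M$ with $\int\sigma\le N/Z$, there is $D\in\mathcal D$ with $\sigma_D=\bar\sigma$ and $Z^{-7/3}K(D)\le c_0\int\sigma^{5/3}+CZ^{-1/3}$.

Newton's theorem and Hölder's inequality give $d(\sigma,\bar\sigma)\le CZ^{-1/30}\|\sigma\|_{5/3}$. Moreover, for $\rho\in\mathcal M$,
$$\operatorname{Tr}(H_\rho D)=K(D)-Z^{7/3}\int\phi_\rho\sigma_D,\qquad\Big|\int\phi_\rho(\sigma-\sigma')\Big|\le2d(\sigma,\sigma').$$
The second coherent state bound, applied to $(N/Z)T\tau$, gives $\limsup Z^{-7/3}\Sigma(\tau_Z)\le\mathcal L_\tau(T\tau)$.

For $D$ as in the statement, $H_{\tau_Z}\ge h$ and (3) give $K(D)=O(Z^{7/3})$. So $\sigma_D$ is bounded in $L^{5/3}$. By the first coherent state bound,
$$\mathcal L_{\tau_Z}(\bar\sigma_D)\le Z^{-7/3}\operatorname{Tr}(H_{\tau_Z}D)+o(1)\le\mathcal L_\tau(T\tau)+o(1).$$
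Lemma 4 gives $\bar\sigma_D\to T\tau$ in $L^{5/3}$, and hence $d(\sigma_D,T\tau)\to0$. Weak convergence follows from Poisson's equation and the $L^{5/3}$ bound. ◇

**Lemma 9.** *In the heavy atom limit, let $D\in\mathcal P$ satisfy $E^{HF}(D)=E_X+o(Z^{7/3})$. Then $\operatorname{Tr}(H_{\rho_{TF}}D)=\Sigma(\rho_{TF})+o(Z^{7/3})$. In particular, $d(\sigma_D,\rho_{TF})\to0$.*

*Proof.* For every $D\in\mathcal P$,
$$E^{HF}(D)=\operatorname{Tr}(H_{\rho_{TF}}D)+\tfrac12Z^{7/3}\big[J(\sigma_D-\rho_{TF})-J(\rho_{TF})\big]-\tfrac12\operatorname{Ex}(D,D),$$
and $0\le J(\sigma_D-\rho_{TF})\le2d(\sigma_D,\rho_{TF})$. Inserting a guess associated with $\rho_{TF}$ and using Lemma 8, we get
$$E_X\le\Sigma(\rho_{TF})-\tfrac12Z^{7/3}J(\rho_{TF})+o(Z^{7/3}).$$
For $D$ as in the statement, $\operatorname{Tr}(hD)\le E^{HF}(D)$ and (3) give $K(D)=O(Z^{7/3})$. So $\operatorname{Ex}(D,D)=O(Z^{5/3})$ by Lemma 2. The identity now gives the first claim, and Lemma 8 the second. ◇

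*Proof of Theorem 1.* Write $\sigma_k=\sigma_{D_k}$ and $\rho_k=T^{k+1}\tau$. Since $\Sigma(0)\sim-(3/2)^{1/3}Z^{7/3}$ and $\eta\to0$, Lemma 3 applies for large $Z$. Together with Lemma 8 for $k=0$, it gives $K(D_k)\le CZ^{7/3}$ for all $k$. By Lemma 2, uniformly in $k$ and in $D\in\mathcal P$,
$$\big|\operatorname{Tr}\big((F(D_k)-bD_k-H_{\sigma_k})D\big)\big|\le CZ^{5/3}+bN=o(Z^{7/3}).$$
Hence $\operatorname{Tr}(H_{\sigma_k}D_{k+1})\le\Sigma(\sigma_k)+o(Z^{7/3})$, uniformly in $k$. By Lemma 8, along any subsequence and for any indices $k=k(Z)$,
$$\sigma_k\rightharpoonup\rho\quad\Longrightarrow\quad d(\sigma_{k+1},T\rho)\to0\ \text{ and }\ \sigma_{k+1}\rightharpoonup T\rho. \tag{12}$$
Lemma 8 also gives $d(\sigma_0,\rho_0)\to0$ and $\sigma_0\rightharpoonup\rho_0$. By induction, $d(\sigma_k,\rho_k)\to0$ for each fixed $k$.

It remains to control large $k$. Let $I$ be the parity class of indices along which $\rho_k\to\rho^-$. Fix $0<\varepsilon\le\varepsilon_0$. By Proposition 1, there is $n\ge1$ such that $d(T^{2n}\rho,\rho^-)\le\varepsilon/2$ whenever $d(\rho,\rho^-)\le\varepsilon$. We claim that, for large $Z$ and all $k$,
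$$d(\sigma_k,\rho^-)\le\varepsilon\quad\Longrightarrow\quad d(\sigma_{k+2n},\rho^-)\le\varepsilon. \tag{13}$$
Otherwise, choose counterexamples $k(Z)$ and a subsequence with $\sigma_k\rightharpoonup\rho$. The potentials converge pointwise, so $d(\rho,\rho^-)\le\varepsilon$. Applying (12) $2n$ times gives $d(\sigma_{k+2n},T^{2n}\rho)\to0$, a contradiction.

Choose $k_0\in I$ such that $d(\rho_k,\rho^-)\le\varepsilon/2$ for all $k\ge k_0$ in $I$. For large $Z$, the bound $d(\sigma_k,\rho^-)\le\varepsilon$ holds for the $n$ indices $k_0,k_0+2,\dots,k_0+2n-2$. By (13), it holds for all $k\ge k_0$ in $I$.

As $\varepsilon$ is arbitrary, $d(\sigma_k,\rho^-)\to0$ whenever $k=k(Z)\to\infty$ in $I$. Then (12) gives $d(\sigma_{k+1},\rho^+)\to0$. Every sequence of indices has a subsequence which is constant, or which tends to infinity with fixed parity. The theorem follows. ◇

*Proof of Corollary 1.* If no $c$ works, we obtain a sequence to which Theorem 1 applies, and indices $k=k(Z)$ such that
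$$\|D_{k+1}-D_k\|^2=o(Z)\qquad\text{or}\qquad E^{HF}(D_k)=E_X+o(Z^{7/3}).$$
In the first case, (4) gives $J(\sigma_{k+1}-\sigma_k)\to0$. By Theorem 1, $J(\rho_{k+1}-\rho_k)\to0$. In the second case, Lemma 9 and Theorem 1 give $d(\rho_k,\rho_{TF})\to0$. Both conclusions are impossible, because the $\rho_k$ lie alternately in $\mathcal M^+$ and $\mathcal M^-$ and tend to the cycle. ◇

## 6 Level-shifting

Corollary 1 bounds the useful shifts from below. The matching upper bound holds for molecules as well.

**Theorem 2.** *Consider any molecule with $N\le Z$, and any basis such that $\min_{\mathcal P}\operatorname{Tr}(hD)\le0$. If $b\ge25ZN^{1/3}$, then every SCF sequence converges to a solution of the HF equations in $X$. Moreover,*
$$E^{HF}(D_{k+1})+\frac b{20}\|D_{k+1}-D_k\|^2\le E^{HF}(D_k) \tag{14}$$
*for $k\ge1$, and also for $k=0$ if $\operatorname{Tr}(hD_0)\le0$.*

*Proof.* Put $\delta_k=D_{k+1}-D_k$ and $b=\beta ZN^{1/3}$. Testing (1) with $D_k$ gives $\operatorname{Tr}(F(D_k)\delta_k)\le-\frac b2\|\delta_k\|^2$. Hence
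$$E^{HF}(D_{k+1})-E^{HF}(D_k)\le-\tfrac b2\|\delta_k\|^2+\tfrac12\operatorname{Tr}(G(\delta_k)\delta_k).$$
We have $e\le1.15Z^2N^{1/3}$ and $bN\le\beta Z^2N^{1/3}$. So Lemma 3 and (4) give, for $\beta\ge25$,
$$\operatorname{Tr}(G(\delta_k)\delta_k)\le3.2\big(1.08+\sqrt{5.75+\beta}\big)ZN^{1/3}\|\delta_k\|^2\le0.9\,b\,\|\delta_k\|^2 .$$
This proves (14).

Convergence now follows by Levitt's argument [11], which we recall. As matrices on $X$, the operators $F(D_k)-bD_k$ and $D_{k+1}$ commute. Thus $\|[F(D_k),D_k]\|\le C\|\delta_k\|\to0$, where $C$ may depend on $X$ and $b$.

Let $a_k\ge0$ be the difference between $E^{HF}(D_k)$ and its limit, for $k\ge1$. If some $a_k$ vanishes, the sequence is eventually constant. Otherwise, apply the Łojasiewicz inequality on the compact analytic manifold $\mathcal P$. It provides $\theta\in(0,1)$ such that $a_k^{1-\theta}\le C\|[F(D_k),D_k]\|$ for large $k$. Combined with (14), this gives $\|\delta_k\|\le C(a_k^\theta-a_{k+1}^\theta)$. So $(D_k)$ converges, and its limit $D$ satisfies $[F(D),D]=0$. ◇

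Let $b_c$ be the infimum of the $b_0\ge0$ such that, for all $b\ge b_0$, every SCF sequence from the core guess converges. Under (11), with $c$ small enough, Corollary 1 and Theorem 2 give
$$cZ^{4/3}\le b_c\le25Z^{4/3}.$$
The same bounds hold if convergence is required from all initial guesses.

It was observed in [5] that large shifts increase the risk of converging to an excited state. For heavy atoms this can be made precise. Let $L_3=-i(x_1\partial_2-x_2\partial_1)$. If $X$ is invariant under rotations about the third axis, the core guess and all the iterates can be chosen to commute with $L_3$. They do so automatically when all the minimizers involved are unique.

**Theorem 3.** *There is $c>0$ with the following property. Assume (11), and let $b\ge Z^{4/3}/c$. Then every SCF sequence which starts from the core guess, and whose terms commute with $L_3$, converges to a solution $D_\infty$ of the HF equations with*
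$$E^{HF}(D_\infty)\ge E_X+cZ^{7/3}.$$

The proof compares the angular momenta present in the core guess with those present in the ground state. Define $\Lambda>0$ by $\Lambda^2=2\max_r r^2\phi_{TF}(r)$. We shall use the following lemma, proved at the end of the section.

**Lemma 10.** $\Lambda<(3/2)^{1/3}$.

*Proof of Theorem 3.* Convergence follows from Theorem 2. If no $c$ works, there is a heavy atom limit with $b/Z^{4/3}\to\infty$ and $E^{HF}(D_\infty)=E_X+o(Z^{7/3})$. Let $\Pi$ be the spectral projector of $|L_3|$ on $[\Lambda Z^{1/3},\infty)$.

We first estimate $\operatorname{Tr}(\Pi D_\infty)$. On the range of $\Pi$,
$$-\tfrac12\Delta\ge\frac{\Lambda^2Z^{2/3}}{2|x|^2}\ge Z^{4/3}\phi_{TF}(Z^{1/3}x),$$
so $H_{\rho_{TF}}\ge0$ there. The operator $D'=(1-\Pi)D_\infty\in\mathcal D$ therefore satisfies $\operatorname{Tr}(H_{\rho_{TF}}D')\le\operatorname{Tr}(H_{\rho_{TF}}D_\infty)$. By Lemmas 9 and 8, $\sigma_{D'}\rightharpoonup\rho_{TF}$. Since $\rho_{TF}$ has mass one, $\operatorname{Tr}D'\ge Z-o(Z)$. Hence $\operatorname{Tr}(\Pi D_\infty)=o(Z)$.

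We next estimate $\operatorname{Tr}(\Pi D_0)$. By Lemma 10, we can fix $\Lambda'$ with $\Lambda<\Lambda'<(3/2)^{1/3}$. Let $P$ project on the hydrogenic shells of $h$ with principal quantum number $n\le\Lambda'Z^{1/3}$. The $N$-th eigenvalue $\epsilon_N$ of $h$ belongs to a shell with $n\sim(3Z/2)^{1/3}$. So $\epsilon_N-h\ge c_1Z^{4/3}$ on the range of $P$, for a fixed $c_1>0$ and large $Z$. Consequently
$$\eta Z^{7/3}\ge\operatorname{Tr}(hD_0)-\Sigma(0)\ge\operatorname{Tr}\big((\epsilon_N-h)_+(1-D_0)\big)\ge c_1Z^{4/3}\operatorname{Tr}\big(P(1-D_0)\big).$$
The $n$-th shell contains $2(n-|m|)_+$ states with $L_3=m$. It follows that
$$\operatorname{Tr}(\Pi D_0)\ge\operatorname{Tr}(\Pi P)-o(Z)=\big(\tfrac23(\Lambda'-\Lambda)^3-o(1)\big)Z .$$

Finally, two finite-rank orthogonal projectors satisfy $|\operatorname{Tr}P_1-\operatorname{Tr}P_2|\le\|P_1-P_2\|^2$. We apply this to $\Pi D_k$ and $\Pi D_{k+1}$, and use (14):
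$$\big|\operatorname{Tr}\big(\Pi(D_\infty-D_0)\big)\big|\le\sum_{k\ge0}\|D_{k+1}-D_k\|^2\le\frac{20}b\big(E^{HF}(D_0)-E_X\big).$$
By Lemma 2, $E^{HF}(D_0)-E_X=O(Z^{7/3})$. The right-hand side is thus $o(Z)$, which contradicts the two previous estimates. ◇

**Remark.** For heavy, nearly neutral atoms in accurate bases, an axially symmetric iteration from the core guess can therefore reach the ground state only if $b$ lies between two fixed multiples of $Z^{4/3}$. We do not know whether some shift in this window succeeds. The constants $c$ come from compactness arguments and are not effective. In particular, we do not determine the value of $Z$ from which the oscillation always occurs.

*Proof of Lemma 10.* Let $r^2\phi_{TF}$ attain its maximum at $r_*$. The function $r\phi_{TF}$ is strictly convex, since $(r\phi_{TF})''=4\pi r\rho_{TF}>0$. At $r_*$ it has value $\Lambda^2/(2r_*)$ and slope $-\Lambda^2/(2r_*^2)$. It lies above its tangent, so
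$$\phi_{TF}(r)>\frac{\Lambda^2}{2r_*^2}\Big(\frac{2r_*}r-1\Big)\qquad(r\ne r_*).$$
Therefore
$$1=\int f(\phi_{TF})>\frac{32\Lambda^3}{3\pi}\int_0^1s^{1/2}(1-s)^{3/2}ds=\frac23\Lambda^3,$$
which is the claim. ◇

## References

[1] H. Amann, *Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces*, SIAM Rev. 18 (1976) 620-709.

[2] S. Ashida, *Convergence of SCF sequences for the Hartree-Fock equation*, arXiv:2205.10300.

[3] Z. Bai, R.-C. Li and D. Lu, *Optimal convergence rate of self-consistent field iteration for solving eigenvector-dependent nonlinear eigenvalue problems*, arXiv:2009.09022.

[4] R. Bhatia and F. Kittaneh, *On the singular values of a product of operators*, SIAM J. Matrix Anal. Appl. 11 (1990) 272-277.

[5] E. Cancès, *SCF algorithms for Hartree-Fock electronic calculations*, in *Mathematical models and methods for ab initio Quantum Chemistry*, M. Defranceschi and C. Le Bris (Eds.), Springer 2000.

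[6] E. Cancès, G. Kemlin and A. Levitt, *Convergence analysis of direct minimization and self-consistent iterations*, arXiv:2004.09088.

[7] E. Cancès and C. Le Bris, *On the convergence of SCF algorithms for the Hartree-Fock equations*, ESAIM: M2AN 34 (2000) 749-774.

[8] R.L. Frank, D. Hundertmark, M. Jex and P.T. Nam, *The Lieb-Thirring inequality revisited*, arXiv:1808.09017.

[9] M. Griesemer and F. Hantsch, *Unique solutions to Hartree-Fock equations for closed shell atoms*, arXiv:1012.5179.

[10] J. Koutecký and V. Bonačić, *On convergence difficulties in the iterative Hartree-Fock procedure*, J. Chem. Phys. 55 (1971) 2408-2413.

[11] A. Levitt, *Convergence of gradient-based algorithms for the Hartree-Fock equations*, arXiv:1109.5473.

[12] E.H. Lieb, *Thomas-Fermi and related theories of atoms and molecules*, Rev. Mod. Phys. 53 (1981) 603-641.

[13] E.H. Lieb and B. Simon, *The Thomas-Fermi theory of atoms, molecules and solids*, Adv. Math. 23 (1977) 22-116.

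[14] J.W. Mooney, *Monotone methods for the Thomas-Fermi equation*, Quart. Appl. Math. 36 (1978) 305-314.

[15] V.R. Saunders and I.H. Hillier, *A "level-shifting" method for converging closed shell Hartree-Fock wave functions*, Int. J. Quantum Chem. 7 (1973) 699-705.

[16] R.E. Stanton, *Intrinsic convergence in closed-shell SCF calculations. A general criterion*, J. Chem. Phys. 75 (1981) 5416-5422.

[17] M.I. Weinstein, *Modulational stability of ground states of nonlinear Schrödinger equations*, SIAM J. Math. Anal. 16 (1985) 472-491.
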